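\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\prob}{$P_n\mid conc,pmtn\mid C_{\max}$}
\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\Dv}{\mathrm{Div}}

\title{Nearly Tight Additive Approximation for Preemptive Makespan Scheduling with Tree-Like Concurrency Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preemptive Scheduling with Tree-Like Concurrency Constraints}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
In preemptive concurrency constrained scheduling, also called \textsc{Multicoloring}, each job needs a given number of unit time slots, jobs that are adjacent in a conflict graph may not share a slot, and the makespan is to be minimized. Bodlaender, Hermelin, and van Leeuwen asked how this problem behaves on conflict graphs of bounded treewidth when the processing times are unbounded. We answer this question. We also determine, up to a factor $O(k\log^2 k)$ for treewidth $k$ and under standard complexity assumptions, the additive error at which the problem becomes tractable.

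\hspace{15pt}
Given an instance $I$ with a tree decomposition of width $k$, we compute in time $2^{O(k)}|I|^{O(1)}$ a schedule that exceeds the fractional optimum by less than $2^{k+2}$. In contrast, there is a constant $c>0$ such that for all large $k$ the additive integrality gap can exceed $c\,2^k/(k\log^2k)$. Approximating the optimum within this error is NP-hard for every fixed large $k$ when processing times are binary. When they are unary, it is XALP-hard, and under the Exponential Time Hypothesis it cannot be done in time $f(k)|I|^{o(2^k)}$, although time $|I|^{O(2^k)}$ suffices for an exact solution. The exact unary problem is XALP-complete for treewidth and XNLP-complete for pathwidth. The lower bounds embed a sum-check style interactive proof in the conflict graph.

\keywords{treewidth \and preemptive scheduling \and multicoloring \and additive approximation \and integrality gap \and XALP}
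\end{abstract}

\section{Introduction}

We are given $n$ jobs, a positive integer \emph{processing time} $p_j$ for each job $j$, and a \emph{conflict graph} $G$ whose vertices are the jobs. Machines are plentiful, and a job may be interrupted at any integer time, but adjacent jobs may never run together. Thus a \emph{schedule} of \emph{makespan} at most $W$ gives each job $j$ a set $S_j\subseteq[W]=\{1,\ldots,W\}$ of $p_j$ \emph{slots}, such that $S_i\cap S_j=\emptyset$ for every edge $\{i,j\}$. We write $\chi(G,p)$ for the minimum makespan. In three-field notation~\cite{Graham} the problem is \prob. In graph theory it is known as \textsc{Multicoloring}, and $\chi(G,p)$ as the weighted chromatic number.

Allowing interruptions at arbitrary real times gives the \emph{fractional optimum} $\chi_f(G,p)$. This is the least total weight of a nonnegative weighting of the independent sets of $G$ in which the sets containing $j$ have total weight $p_j$, for every $j$. Clearly $\chi_f(G,p)\le\chi(G,p)$.

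\paragraph{Bounded treewidth conflict graphs:}
Bodlaender, Hermelin, and van Leeuwen~\cite{BHL} classified a range of non-preemptive concurrency constrained problems, parameterized by treewidth, as either FPT or XALP-complete. They observed that \prob{} is FPT when $\max_j p_j$ is a second parameter, and left open what happens without it.

For series-parallel graphs the problem is solvable in linear time~\cite{ZN}, and $\chi=\lceil\chi_f\rceil$~\cite{KM}; see~\cite{Benchetrit} for other classes with this round-up property. For any fixed treewidth, Ito, Nishizeki, and Zhou~\cite{INZ} gave a pseudo-polynomial algorithm whose exponent grows with the treewidth, and Halld\'orsson and Kortsarz~\cite{HK} gave a polynomial time approximation scheme. We are not aware of an earlier additive guarantee that depends on the treewidth alone.

\paragraph{XNLP/XALP problems:}
The classes XNLP~\cite{XNLP} and XALP~\cite{XALP} describe problems for which dynamic programming over a path or tree decomposition of width $k$ uses states of $f(k)\log n$ bits. Hardness for either class implies W[$t$]-hardness for all $t$. It does not tell us how large the exponent of the running time must be. For that purpose we use the Exponential Time Hypothesis (ETH). Under ETH, an exponent that is exponential in the parameter is known to be necessary for \textsc{Chromatic Number} parameterized by clique-width~\cite{FGLSZ}.

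\subsection*{Our results}

Throughout, an instance $I$ includes an integer $k$ and a tree or path decomposition of $G$ of width at most $k$. For tree decompositions, we show that the complexity of \prob{} changes abruptly at an additive error of about $2^k$. Put
\[
D_{tw}(k)=\frac{c\,2^k}{k\log^2k}\qquad\text{and}\qquad D_{pw}(k)=2^{k/14},
\]
where $c>0$ is a small absolute constant. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{l|c||c|c}
 & error $2^{k+2}$ & error $D_{tw}(k)$ & error $D_{pw}(k)$\\
 & either width & treewidth & pathwidth\\
\hline\hline
$\chi-\chi_f$ & always smaller & can be larger & can be larger\\
\hline
binary $p_j$ & $2^{O(k)}|I|^{O(1)}$ & NP-hard, $k$ fixed & NP-hard, $k$ fixed\\
\hline
unary $p_j$ & $2^{O(k)}|I|^{O(1)}$ & XALP-hard & XNLP-hard\\
 & & no $f(k)|I|^{o(2^k)}$ & no $f(k)|I|^{2^{o(k)}}$
\end{tabular}
\medskip
\caption{Additive approximation of the preemptive makespan. The lower bounds concern $k\ge k_0$ for an absolute constant $k_0$. The last line assumes ETH.}
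\label{tab:results}
\end{table}

On the positive side, we round a fractional schedule at a cost of fewer than $2^{k+2}$ slots, whatever the number and the lengths of the jobs (Theorem~\ref{thm:upper}). For every fixed treewidth, this also strengthens the approximation scheme of~\cite{HK} to a fully polynomial one (Corollary~\ref{cor:fptas}). The difficulty is to keep rounding errors from accumulating along the decomposition. We do so by requiring only that the integral schedule be \emph{dominated} by the fractional one in every bag. Each job then pays for a single rounding step.

On the negative side, we show that no algorithm improves this error by more than a factor $O(k\log^2k)$ in polynomial time, for binary processing times and fixed large $k$, unless $\mathrm{P}=\mathrm{NP}$. For unary processing times and under ETH, reaching error $D_{tw}(k)$ already requires the exponent $\Theta(2^k)$ of the exact algorithm (Theorem~\ref{thm:lower}). The same reduction shows that the exact problem with unary processing times, the encoding used in~\cite{BHL}, is XALP-complete for treewidth and XNLP-complete for pathwidth (Corollary~\ref{cor:complete}).

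The usual way to amplify a coloring gap is to join many copies of a graph completely. This increases the treewidth at least as fast as the gap, so it cannot give an exponential bound. Instead, we let each slot carry a Boolean computation. A schedule with $D$ spare slots can corrupt \emph{every} gate in $O(D)$ slots. We need to evaluate arbitrary functions of $k-O(1)$ bits, and circuits for these have exponentially many gates. We therefore let the schedule claim the function values, and verify the claims by an interactive proof whose challenges are the branches of the tree decomposition. Only the $O(k\log^2k)$ gates on one branch contribute to the error.

Several ingredients are borrowed. The linear program is the standard one over bag marginals (see, e.g.,~\cite{BO}), and domination is stochastic domination in its coupling form~\cite{Strassen}. Our counting systems are an integer version of probabilistic satisfiability~\cite{GKP}. The interactive proof follows the variable-by-variable scheme of the sum-check protocol~\cite{LFKN}, with linear hashing~\cite{CW} in place of polynomials.

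\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, and $f$ denotes a computable function. The bag of a node $t$ of a decomposition is $X_t$. If no tree decomposition is supplied, an optimal one can be found in FPT time~\cite{Bod96}. To \emph{expand} a node is to replace it by a path of copies of itself and add new elements to their bags. The former neighbors are attached to the ends of this path, in such a way that a path decomposition remains one.

\paragraph{XALP-completeness:}
XNLP consists of the parameterized problems that a nondeterministic machine solves in time $f(k)|I|^{O(1)}$ and space $f(k)\log|I|$. For XALP the machine also has a stack, which does not count towards the space. Hardness refers to parameterized reductions that use $f(k)+O(\log|I|)$ space.

\textsc{Precoloring Extension} asks whether a proper $q$-coloring of some vertices of a graph $H$ extends to a proper $q$-coloring of $H$. It is XALP-complete parameterized by the width of a given tree decomposition~\cite{XALP}, and XNLP-complete for a given path decomposition~\cite{XNLP}. We also use that \textsc{Subset Sum} is NP-hard~\cite{Karp}, and that under ETH no algorithm decides in time $f(\omega)q^{o(\omega)}$ whether a $q$-vertex graph has a clique of size $\omega$~\cite{CHKX}.

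For a function $D$, the \emph{$D$-gap problem} is to distinguish, given an instance and an integer $W$, between $\chi(G,p)\le W$ and $\chi(G,p)>W+D(k)$. Any algorithm with additive error $D(k)$ solves it.

\paragraph{Tree decomposition dynamic programming:}
The \emph{type} of a slot at node $t$ is the set of jobs of $X_t$ that use the slot. Since slots are interchangeable, it suffices to count the slots of each type.

\begin{definition}
A \emph{profile of length $W$} consists of a function $\mu_t:2^{X_t}\to\mathbb{R}_{\ge0}$ for each node $t$, such that:
\begin{itemize}
\item $\sum_B\mu_t(B)=W$, and $\mu_t(B)=0$ unless $B$ is independent in $G$;
\item $\sum_{B\ni j}\mu_t(B)=p_j$ for each $j\in X_t$;
\item for adjacent nodes $t,t'$ and each subset $A$ of $Y=X_t\cap X_{t'}$, we have $\sum_{B\cap Y=A}\mu_t(B)=\sum_{B\cap Y=A}\mu_{t'}(B)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:profile}
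There is a profile of length $\chi_f(G,p)$. For an integer $W$, there is an integral profile of length $W$ if and only if $\chi(G,p)\le W$.
\end{lemma}

\begin{proof}
Given a weighting of the independent sets as in the definition of $\chi_f$, let $\mu_t(B)$ be the total weight of the sets that meet $X_t$ in $B$. This is a profile. A schedule in $[W]$ gives an integral weighting of total weight $W$, and thus an integral profile.

Conversely, take an integral profile. Give type $B$ to $\mu_t(B)$ slots at the root $t$, and proceed downwards. By the third condition, the types at a child $t'$ can be assigned with multiplicities $\mu_{t'}$ so that every slot keeps its type on the jobs shared with the parent. This defines sets $S_j$ of size $p_j$. Adjacent jobs share a bag, and all types are independent, so these sets form a schedule.\qed
\end{proof}

The following algorithm is in essence that of~\cite{INZ}.

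\begin{theorem}\label{thm:dp}
A schedule of makespan at most $W$, if one exists, can be found in time $(W+1)^{O(2^k)}|I|^{O(1)}$. For unary processing times, the decision problem is in XALP for tree decompositions and in XNLP for path decompositions.
\end{theorem}

\begin{proof}
Each node has at most $(W+1)^{2^{k+1}}$ candidates for an integral $\mu_t$. Working upwards, keep those that satisfy the first two conditions and are compatible with some kept candidate of each child. Then apply Lemma~\ref{lem:profile}.

In the unary case we may assume $W\le\sum_jp_j\le|I|$, so a candidate takes $O(2^k\log|I|)$ bits. A nondeterministic machine traverses the tree depth first, guesses each $\mu_t$, and checks it against the guess for the parent. The guesses for the ancestors are kept on the stack. On a path no stack is needed.\qed
\end{proof}

\section{Large Additive Error}
\label{sec:upper}

We now round a fractional profile. By passing to a nice tree decomposition~\cite{Kloks}, we may assume that the root bag is empty and that adjacent bags differ in at most one job.

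Minimizing the length of a profile is a linear program of size $2^{O(k)}|I|^{O(1)}$. Solve it, and increase all values $\mu_t(\emptyset)$ equally to round the length up to an integer $T$. By Lemma~\ref{lem:profile}, $T\le\lceil\chi_f(G,p)\rceil$. All values of $\mu$ are multiples of $1/Q$ for an integer $Q$ with $2^{O(k)}|I|^{O(1)}$ bits.

We visit the nodes with parents before children. Job $j$ is \emph{handled} at the topmost node $t'$ containing it, where it receives a set $S_j\subseteq[T]$. If $t$ is the parent of $t'$, then $X_{t'}=X_t\cup\{j\}$ and $|X_t|\le k$. A neighbor of $j$ that was handled earlier occurs both outside and inside the subtree of $t'$, so it lies in $X_t$. Let $d_j$ be the number of these earlier neighbors.

\begin{lemma}\label{lem:round}
One can choose sets $S_j\subseteq[T]$, disjoint for adjacent jobs, such that $p_j-2^{k-d_j}<|S_j|\le p_j$ for all $j$.
\end{lemma}

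\begin{proof}
For a visited node $t$, let $\nu_t(A)$ be the number of slots in $[T]$ of type $A$ at $t$. We construct a nonnegative matrix $\pi_t$, indexed by pairs of subsets of $X_t$, with
\begin{equation}\label{eq:coupling}
\begin{gathered}
\sum_B\pi_t(A,B)=\nu_t(A),\qquad\sum_A\pi_t(A,B)=\mu_t(B),\\
\pi_t(A,B)=0\ \text{ unless }A\subseteq B.
\end{gathered}
\end{equation}
At the root the only entry is $T$. Let $t'$ be a child of $t$. If $X_{t'}\subseteq X_t$, let $\pi_{t'}(A',B')$ be the sum of $\pi_t(A,B)$ over all $A,B$ that meet $X_{t'}$ in $A'$ and $B'$, respectively. This preserves~\eqref{eq:coupling}.

Suppose that $X_{t'}=X_t\cup\{j\}$, and write $B+j$ for $B\cup\{j\}$. For $B\subseteq X_t$ we have $\mu_t(B)=\mu_{t'}(B)+\mu_{t'}(B+j)$. Hence we can split $\pi_t$, column by column, into nonnegative matrices $\pi^0+\pi^1$ such that $\sum_A\pi^1(A,B)=\mu_{t'}(B+j)$. Put
\[
h(A)=\sum_B\pi^1(A,B)\le\nu_t(A).
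\]
For each $A\subseteq X_t$, give job $j$ the earliest $\lfloor h(A)\rfloor$ slots of type $A$ at $t$. Next split $\pi^1$, row by row, into nonnegative matrices $\pi^++\pi^-$ such that $\sum_B\pi^+(A,B)=\lfloor h(A)\rfloor$. For $A,B\subseteq X_t$ define
\begin{align*}
\pi_{t'}(A,B)&=\pi^0(A,B), & \pi_{t'}(A,B+j)&=\pi^-(A,B),\\
\pi_{t'}(A+j,B)&=0, & \pi_{t'}(A+j,B+j)&=\pi^+(A,B).
\end{align*}
Row $A+j$ sums to $\lfloor h(A)\rfloor$, and row $A$ sums to $\nu_t(A)-\lfloor h(A)\rfloor$. These are the new type counts. The column sums are given by $\mu_{t'}$, and the condition on the support is inherited. So~\eqref{eq:coupling} holds at $t'$.

If $h(A)>0$, then $A\subseteq B$ for some $B$ such that $B+j$ is independent. Thus $A$ contains no neighbor of $j$. It follows that $j$ shares no slot with an earlier neighbor, and that at most $2^{k-d_j}$ values $h(A)$ are nonzero. Since $\sum_Ah(A)=\sum_B\mu_{t'}(B+j)=p_j$ and $|S_j|=\sum_A\lfloor h(A)\rfloor$, the bounds on $|S_j|$ follow.\qed
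\end{proof}

\begin{theorem}\label{thm:upper}
Given an instance of \prob{} with binary processing times and a tree decomposition of width at most $k$, one can compute in time $2^{O(k)}|I|^{O(1)}$ a schedule of makespan less than $\chi_f(G,p)+2^{k+2}$. Each set $S_j$ is output as a union of intervals.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round}. For each $d\in\{0,\ldots,k\}$, greedy coloring in the order of handling partitions the jobs with $d_j=d$ into at most $d+1$ independent sets. Give each such set its own block of $2^{k-d}$ new slots, in which its jobs are completed. The makespan is at most
\[
T+\sum_{d=0}^k(d+1)2^{k-d}=T+2^{k+2}-k-3<\chi_f(G,p)+2^{k+2}.
\]

For the running time, perform each split in Lemma~\ref{lem:round} greedily: take whole entries, and then a part of one entry, until the required sum is reached. All entries remain multiples of $1/Q$ between $0$ and $T$. We also maintain a partition of $[T]$ into intervals such that every set chosen so far is a union of parts. Handling a job cuts at most one interval per type, so there are never more than $1+n2^k$ parts.\qed
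\end{proof}

\begin{corollary}\label{cor:fptas}
In the same setting, for $k\ge1$ and $0<\varepsilon\le1$, a schedule of makespan at most $(1+\varepsilon)\chi(G,p)$ can be computed in time $(2^k/\varepsilon)^{O(2^k)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Let $W'$ be the makespan obtained in Theorem~\ref{thm:upper}. If $W'\ge2^{k+2}(1+1/\varepsilon)$, then $\chi(G,p)\ge2^{k+2}/\varepsilon$, and this schedule is good enough. Otherwise, apply Theorem~\ref{thm:dp} to every $W\le W'$.\qed
\end{proof}

\section{Small Additive Error}
\label{sec:lower}

The lower bounds use two intermediate problems. We first show that schedules simulate \emph{counting systems}, with an error proportional to the number of spare slots. We then build a counting system that forces a number to be close to a multiple of $2^m$, despite such errors. This lets us store integers reliably, and so simulate systems of linear equations.

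\subsection{Counting systems}

A \emph{counting system} consists of Boolean variables, an even integer $N>0$, and \emph{constraints} $(\varphi,b)$. Here $\varphi$ is a Boolean function of at most four variables, and $b\in\{0,\ldots,N\}$. A \emph{table} is a list of $N$ truth assignments, called \emph{rows}, and $\#\varphi$ is the number of rows that satisfy $\varphi$. The table has \emph{error} $\Delta$ if $|\#\varphi-b|\le\Delta$ for all constraints. It is \emph{exact} if it has error $0$. A constraint $(\varphi,N)$ is called a \emph{rule}; in a table with error $\Delta$, each rule fails in at most $\Delta$ rows. A \emph{decomposition} of the system is a tree decomposition on its variables in which the variables of each constraint share a bag.

We turn a counting system into a scheduling instance in two steps. First, for each constraint $(\varphi,b)$ we introduce a new variable $e$ and the following clauses $C$, each with a \emph{quota} $b_C$:
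\begin{itemize}
\item for each of the at most 16 assignments $\sigma$ to the variables of $\varphi$, the clause ``some variable of $\varphi$ differs from $\sigma$, or $e=\varphi(\sigma)$'', with quota $N$;
\item the clause $e$ with quota $b$, and the clause $\neg e$ with quota $N-b$.
\end{itemize}
Second, we set $W=12N$. We create a job $\rho$ with $p_\rho=N$, and a job $x$ with $p_x=6N$ for each variable $x$, old or new. For each clause $C$ with literals $\ell_1,\ldots,\ell_r$, where $r\le5$, we add:
\begin{itemize}
\item jobs $u_1,\ldots,u_r$ with processing time $N$, and a job $s$ with $p_s=(11-r)N+b_C$. These $r+1$ jobs form a clique, and $s$ is adjacent to $\rho$;
\item for each negative literal $\ell_i=\neg x$, the edge $\{u_i,x\}$;
\item for each positive literal $\ell_i=x$, a job $u_i'$ with processing time $6N$, adjacent to $u_i$ and $x$.
\end{itemize}
Call the resulting instance $(G,p)$.

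\begin{lemma}\label{lem:jobwidth}
A tree or path decomposition of the counting system of width $\omega$ yields one of the same kind for $G$ of width at most $\omega+13$.
\end{lemma}

\begin{proof}
Assign each constraint to a node whose bag contains its variables. Expand each node with one copy per clause, keeping the clauses of a constraint consecutive. Add to that copy the job $e$ and the at most 11 jobs of the clause. Finally, add $\rho$ to all bags.\qed
\end{proof}

\begin{lemma}\label{lem:jobforward}
If there is an exact table, then $\chi(G,p)\le W$.
\end{lemma}

\begin{proof}
Set $e=\varphi$ in every row. Each clause $C$ is then satisfied by at least $b_C$ rows. Identify the rows with the slots in $S_\rho=[N]$, and call the other $11N$ slots \emph{late}. Let $S_x$ consist of the rows in which $x$ is true, filled up with arbitrary late slots. For a positive literal $\ell_i=x$, put $S_{u_i'}=[W]\setminus S_x$.

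For a clause $C$, choose $b_C$ rows that satisfy it, and give each to one job $u_i$ whose literal is true in that row. This causes no conflict. Then fill up $S_{u_1},\ldots,S_{u_r}$ in turn with late slots. This is possible, as at most $6N$ late slots are blocked by the neighbor of $u_i$ outside the clique, and at most $4N$ by the other jobs among $u_1,\ldots,u_r$. These jobs now use exactly $rN-b_C$ late slots, which leaves $p_s$ late slots for $s$.\qed
\end{proof}

\begin{lemma}\label{lem:jobbackward}
If $\chi(G,p)\le W+D$ for an integer $D\ge0$, then there is a table with error $102D$.
\end{lemma}

\begin{proof}
Take a schedule in $[W+D]$. The rows are the slots of $S_\rho$, and a variable $x$ is true in the rows that belong to $S_x$.

Consider a clause $C$. Job $s$ uses $p_s$ of the $11N+D$ slots outside $S_\rho$. So $u_1,\ldots,u_r$ use at most $rN-b_C+D$ of these slots, and hence at least $b_C-D$ distinct rows. If $u_i$ uses a row in which $\ell_i$ is false, then $\ell_i$ is a positive literal $x$, and the row is one of the $D$ slots outside $S_x\cup S_{u_i'}$. Thus at least $b_C-6D$ rows satisfy $C$.

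For a constraint $(\varphi,b)$, it follows that $e\neq\varphi$ in at most $16\cdot6D$ rows, and that $|\#e-b|\le6D$. Hence $|\#\varphi-b|\le102D$.\qed
\end{proof}

\subsection{Three gadgets}

A gadget adds new variables and constraints to a counting system. Given the values of the old variables in all rows, we say that the gadget \emph{can be satisfied} if its new variables can be set so that its constraints hold exactly.

\paragraph{Comparison:}
For Boolean functions $\varphi,\psi$ of at most three variables each, the gadget $\Cmp(\varphi,\psi)$ has one new variable $w$ and the constraints
\[
(\varphi\wedge w,\,0),\qquad(\varphi\vee w,\,N/2),\qquad(\psi\wedge w,\,0),\qquad(\psi\vee w,\,N/2).
\]

\begin{lemma}\label{lem:cmp}
If $\#\varphi=\#\psi\le N/2$, then $\Cmp(\varphi,\psi)$ can be satisfied. In a table with error $\Delta$, we have $|\#\varphi-\#\psi|\le4\Delta$.
\end{lemma}

\begin{proof}
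For the first claim, at least $N-2\#\varphi\ge N/2-\#\varphi$ rows satisfy neither function. Make $w$ true in exactly $N/2-\#\varphi$ of them. For the second, $\#\varphi+\#w=\#(\varphi\wedge w)+\#(\varphi\vee w)$ is within $2\Delta$ of $N/2$, and so is $\#\psi+\#w$.\qed
\end{proof}

\paragraph{Evaluation:}
Fix an integer $m\ge2$ and put $M=2^m$. From here on the construction has two versions, which differ in a nondecreasing sequence $\lambda_0,\ldots,\lambda_m$. In both, $\lambda_0=1$. For $i\ge1$, the \emph{tree version} has $\lambda_i=\lceil2\log(i+1)\rceil$, and the \emph{path version} has $\lambda_i=2$. Define
\[
\kappa=3(m+1)\lambda_m^2\prod_{i=1}^m\bigl(1-2^{-\lambda_i}\bigr)^{-1}.
\]
Since $\prod_{i=1}^m(1-(i+1)^{-2})=\frac{m+2}{2m+2}>\frac12$, the tree version has $\kappa=O(m\log^2m)$. The path version has $\kappa=12(m+1)(4/3)^m$.

Let $x_1,\ldots,x_m$ be variables, and identify truth values with the field $\mathbb F_2$. Let $0\le i\le m$, let $F:\mathbb F_2^{m-i}\to\mathbb F_2^{\lambda_i}$ be any function, and let $y$ be a tuple of $\lambda_i$ variables. The \emph{level-$i$ gadget} $\Ev_i(F,y)$ checks the claim $y=F(x_{i+1},\ldots,x_m)$. If $i=m$, then $F$ is a constant, and the gadget consists of $\lambda_m$ rules that equate the coordinates of $y$ and $F$. If $i<m$, it is built as follows.
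\begin{itemize}
\item Add tuples $y^0,y^1$ of $\lambda_i$ new variables each. For each coordinate $h$, add the \emph{selection rule} ``$y_h=y^0_h$ if $x_{i+1}=0$, and $y_h=y^1_h$ otherwise''. Write $y^*=(y^0,y^1)$, and define $F^*(x')=(F(0,x'),F(1,x'))$ for $x'\in\mathbb F_2^{m-i-1}$.
\item For every $\lambda_{i+1}\times2\lambda_i$ matrix $L$ over $\mathbb F_2$, add a tuple $y^L$ of $\lambda_{i+1}$ new variables and $2\lambda_i\lambda_{i+1}$ rules that express $y^L=Ly^*$. Namely, each coordinate of $y^L$ is the last of a chain of $2\lambda_i$ variables holding the partial sums. Each partial sum is defined by a rule on at most three variables.
\item For every such $L$, add the gadget $\Ev_{i+1}(LF^*,y^L)$.
\end{itemize}
In the language of interactive proofs, $y^*$ is the message of the prover and $L$ is the challenge. The gadget is sound because all challenges share the same variables $y^*$.

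\begin{lemma}\label{lem:ev}
If $y=F(x_1,\ldots,x_m)$ in all rows, then $\Ev_0(F,y)$ can be satisfied. In a table with error $\Delta$, at most $\kappa\Delta$ rows have $y\ne F(x_1,\ldots,x_m)$.
\end{lemma}

\begin{proof}
For the first claim, proceed level by level. Set $y^*=F^*(x_{i+2},\ldots,x_m)$ and compute all partial sums correctly. The claim of each gadget on the next level then holds in all rows.

For the second, call a row \emph{wrong} for a gadget if the claim of that gadget fails in it. Let $E_i$ be the largest number of wrong rows of any level-$i$ gadget within $\Ev_0(F,y)$. Then $E_m\le\lambda_m\Delta$.

Let $i<m$, take a level-$i$ gadget with $E_i$ wrong rows, and write $x'=(x_{i+2},\ldots,x_m)$. At least $E_i-\lambda_i\Delta$ of its wrong rows obey all its selection rules, and in each of these $y^*\ne F^*(x')$. A uniformly random $L$ maps a fixed nonzero vector to zero with probability $2^{-\lambda_{i+1}}$. So for some $L$, at least $(1-2^{-\lambda_{i+1}})(E_i-\lambda_i\Delta)$ rows have $Ly^*\ne LF^*(x')$. All but at most $2\lambda_i\lambda_{i+1}\Delta$ of them satisfy $y^L=Ly^*$, and are therefore wrong for $\Ev_{i+1}(LF^*,y^L)$. Consequently,
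\[
\bigl(1-2^{-\lambda_{i+1}}\bigr)E_i\le E_{i+1}+3\lambda_m^2\Delta .
\]
Applying this for $i=m-1,\ldots,0$ gives $E_0\le\kappa\Delta$.\qed
\end{proof}

\paragraph{Divisibility:}
For a variable $g$, the gadget $\Dv(g)$ has its own new variables $x=(x_1,\ldots,x_m)$. For every function $F:\mathbb F_2^m\to\mathbb F_2$ that takes the value $1$ at exactly $M/2$ points, it contains a new variable $y_F$ and the gadgets
\[
\Ev_0(F,y_F)\qquad\text{and}\qquad\Cmp(g\wedge y_F,\;g\wedge\neg y_F).
\]
Its number of variables and constraints depends only on $m$.

\begin{lemma}\label{lem:div}
If $\#g$ is a multiple of $M$, then $\Dv(g)$ can be satisfied. In a table with error $\Delta$, there is an integer $v\ge0$ with $|\#g-Mv|\le(2\kappa+4)\Delta$.
\end{lemma}

\begin{proof}
For the first claim, distribute the rows in which $g$ is true equally over the $M$ values of $x$, and choose $x$ arbitrarily in the other rows. Set $y_F=F(x)$. Both counts in each comparison equal $\#g/2\le N/2$, so Lemmas~\ref{lem:cmp} and~\ref{lem:ev} apply.

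For the second, let $N_a$ be the number of rows in which $g$ is true and $x=a$. Let $F$ be the indicator function of $M/2$ points $a$ with the largest values $N_a$, and let $v$ be the least of these $M/2$ values. Then
\[
|\#g-Mv|\le\sum_a|N_a-v|=\sum_{F(a)=1}N_a-\sum_{F(a)=0}N_a .
\]
By Lemma~\ref{lem:ev}, the right side is within $2\kappa\Delta$ of $\#(g\wedge y_F)-\#(g\wedge\neg y_F)$. By Lemma~\ref{lem:cmp}, this difference is at most $4\Delta$.\qed
\end{proof}

\begin{lemma}\label{lem:divwidth}
The tree version of $\Dv(g)$ has a tree decomposition of width $m+O(1)$. The path version has a path decomposition of width $7m+O(1)$.
\end{lemma}

\begin{proof}
We first decompose $\Ev_i(F,y)$. For $i=m$ we use the single bag $y$. For $i<m$, the top bag is $Z=\{x_{i+1},\ldots,x_m\}\cup y\cup y^0\cup y^1$. For each $L$, attach to it a path that runs through the chains of partial sums one after another. Each bag on this path consists of $Z\cup y^L$ and two consecutive partial sums. Attach the top bag of $\Ev_{i+1}(LF^*,y^L)$ to the end of the path. The bags of level $i<m$ have size at most $m-i+4\lambda_{i+1}+2$. This is at most $m+O(1)$, because $4\lambda_{i+1}-i$ is bounded above by an absolute constant. A bag of level $m$ is contained in its parent.

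In the path version, list these bags in depth-first preorder. Add to each bag $x_1,\ldots,x_m$ and the tuples $y,y^0,y^1$ of all evaluation gadgets that enclose it. The bags of any one gadget are consecutive, and those of $\Ev_{i+1}(LF^*,y^L)$ directly follow the path for $L$. So this is a path decomposition. Its bags have size at most $m+6(m+1)+2$.

Finally, for each $F$ add $g$ and the variable of the corresponding comparison to all bags of $\Ev_0(F,y_F)$. In the tree version, join the top bags to a new bag $\{g,x_1,\ldots,x_m\}$. In the path version, concatenate the paths.\qed
\end{proof}

\subsection{Addition systems}

An \emph{addition system} has \emph{unknowns} that range over the nonnegative integers, and equations of two forms: $\xi=b$ for an integer constant $b\ge0$, and $\xi+\eta=\zeta$ for distinct unknowns $\xi,\eta,\zeta$. Decompositions are defined as for counting systems. Suppose we are given an addition system, a decomposition whose bags $X_t$ have size at most $M$, and an integer $U\ge1$ that is at least as large as every constant $b$. For the path version, the decomposition must be a path.

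We construct a counting system with $N=M^2U$. It has \emph{address variables} $a=(a_1,\ldots,a_m)$ and one variable $z_t$ for each node $t$. For $\xi\in X_t$, let $\alpha_t(\xi)\in\{0,1\}^m$ be the position of $\xi$ in the bag $X_t$, counted from $0$ and written in binary. For a table, define
\[
N(t,\xi)=\text{the number of rows in which $z_t$ is true and $a=\alpha_t(\xi)$}.
\]
This number is meant to be $M$ times the value of $\xi$. Thus $m+1$ Boolean variables store a whole bag of up to $2^m$ integers.

A \emph{probe} of $(t,\xi)$ consists of new variables $g_1,\ldots,g_m$ and the $m$ rules $g_i=g_{i-1}\wedge[a_i=\alpha_t(\xi)_i]$, where $g_0=z_t$. Its \emph{output} is $g_m$. We add the following \emph{tests}, each with its own new probes.
\begin{enumerate}
\item For each node $t$ and each $\xi\in X_t$: a probe of $(t,\xi)$ with output $g$, and $\Dv(g)$.
\item For adjacent nodes $t,t'$ and each $\xi\in X_t\cap X_{t'}$: probes of $(t,\xi)$ and $(t',\xi)$ with outputs $g,g'$, and $\Cmp(g,g')$.
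\item For each equation $\xi=b$, at one node $t$ containing $\xi$: a probe of $(t,\xi)$ with output $g$, and the constraint $(g,Mb)$.
\item For each equation $\xi+\eta=\zeta$, at one node $t$ containing its unknowns: probes of $(t,\xi),(t,\eta),(t,\zeta)$ with outputs $g,g',g''$, and $\Cmp(g\vee g',g'')$.
\end{enumerate}
Let $(G,p)$ and $W=12M^2U$ be the scheduling instance of this counting system, and put
\[
D_m=\lfloor M/(2000\kappa)\rfloor .
\]

\begin{lemma}\label{lem:width}
For an absolute constant $c_0$, the tree version of $G$ has a tree decomposition of width at most $m+c_0$, and the path version has a path decomposition of width at most $8m+c_0$.
\end{lemma}

\begin{proof}
Subdivide every edge of the given decomposition tree. Give node $t$ the bag $\{a_1,\ldots,a_m,z_t\}$, and give the node between $t$ and $t'$ the bag $\{a_1,\ldots,a_m,z_t,z_{t'}\}$. Expand the nodes so as to run through the tests one at a time. It suffices to add at most three outputs, one comparison variable, and two consecutive variables of a probe. These bags have size at most $m+8$, and cover everything except the divisibility gadgets.

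A gadget $\Dv(g)$ shares only $g$ with the rest of the system. In the tree version, connect its decomposition from Lemma~\ref{lem:divwidth} by an edge between two bags that contain $g$. In the path version, expand one bag of the test that contains $g$ along the path decomposition of $\Dv(g)$. Now apply Lemma~\ref{lem:jobwidth}.\qed
\end{proof}

\begin{lemma}\label{lem:forward}
If the addition system has a solution with all values at most $U$, then $\chi(G,p)\le W$.
\end{lemma}

\begin{proof}
Let $v(\xi)$ be the value of $\xi$. Give each of the $M$ addresses to $MU$ rows. For each $\xi\in X_t$, make $z_t$ true in exactly $Mv(\xi)$ rows with address $\alpha_t(\xi)$, and make it false in all remaining rows. Evaluate the probes according to their rules. The output of a probe of $(t,\xi)$ is then true in $Mv(\xi)\le MU\le N/2$ rows. In test~4, the outputs $g$ and $g'$ are never true together. By Lemmas~\ref{lem:cmp} and~\ref{lem:div} there is an exact table, and Lemma~\ref{lem:jobforward} applies.\qed
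\end{proof}

\begin{lemma}\label{lem:backward}
If $\chi(G,p)\le W+D_m$, then the addition system has a solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:jobbackward} there is a table with error $\Delta=102D_m$. Note that $\kappa\ge3m+4$ and $10\kappa\Delta<M$. In all but at most $m\Delta$ rows, the output of a probe of $(t,\xi)$ equals $z_t\wedge[a=\alpha_t(\xi)]$. So test~1 and Lemma~\ref{lem:div} give integers $v(t,\xi)\ge0$ with
\[
|N(t,\xi)-Mv(t,\xi)|\le(2\kappa+m+4)\Delta\le3\kappa\Delta .
\]
With Lemma~\ref{lem:cmp}, tests 2, 3, and 4 give, respectively,
\begin{align*}
|N(t,\xi)-N(t',\xi)|&\le(2m+4)\Delta,\\
|N(t,\xi)-Mb|&\le(m+1)\Delta,\\
|N(t,\xi)+N(t,\eta)-N(t,\zeta)|&\le(3m+4)\Delta .
\end{align*}
The last line uses $\alpha_t(\xi)\ne\alpha_t(\eta)$. Each right side is at most $\kappa\Delta$. Replace every $N(\cdot,\cdot)$ by $Mv(\cdot,\cdot)$. Each left side becomes a multiple of $M$ that is at most $10\kappa\Delta<M$, and hence zero. The nodes containing $\xi$ are connected, so $v(t,\xi)$ does not depend on $t$. These values satisfy all equations.\qed
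\end{proof}

The construction consists of local replacements by gadgets whose structure depends only on $m$, and no processing time exceeds $W=12\cdot4^mU$. For fixed $m$, it therefore takes polynomial time when numbers are binary. For an input of length $n'$ with $U$ in unary, it produces a unary instance of size $f(m)(n')^{O(1)}$ and its decomposition in space $f(m)+O(\log n')$. The constant in the exponent does not depend on $m$.

\subsection{The lower bounds}

It is convenient to allow slightly more general equations. Call an equation \emph{short} if each side is a sum of at most three terms, each of which is a nonnegative integer constant or a positive integer multiple of an unknown.

\begin{lemma}\label{lem:short}
A system of short equations with a tree or path decomposition of width $\omega$ can be transformed in logarithmic space into an addition system with a decomposition of the same kind and of width $\omega+O(1)$. The solutions of the old system are the restrictions of those of the new one. In a solution, no new unknown exceeds the largest value of a side of an old equation. The only new constant is $0$.
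\end{lemma}

\begin{proof}
Evaluate both sides of each equation step by step, storing each result in a new unknown. A constant is loaded by an equation $\xi=b$. An unknown $\xi$ is copied to $\xi'$ by the equations $\theta=0$ and $\xi+\theta=\xi'$, with $\theta$ new; copies ensure that the unknowns in each addition are distinct. A multiple of $\xi$ is computed by Horner's rule, with one doubling and at most one addition of $\xi$ per binary digit of the coefficient. The two results are equated by a final copying step. No intermediate value exceeds the value of its side. Only $O(1)$ new unknowns are needed at any time, so the computation fits into an expansion of a bag that contains the old equation.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ for which the following hold. Let $D=D_{tw}$ for tree decompositions and $D=D_{pw}$ for path decompositions.
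\begin{enumerate}
\item[(a)] For every $k\ge k_0$, some instance with a decomposition of width at most $k$ has $\chi(G,p)>\chi_f(G,p)+D(k)$.
\item[(b)] For every fixed $k\ge k_0$, the $D$-gap problem with binary processing times is NP-hard.
\item[(c)] With unary processing times and parameter $k$, the $D$-gap problem is XALP-hard for tree decompositions and XNLP-hard for path decompositions.
\item[(d)] Under ETH, the $D$-gap problem with unary processing times cannot be solved in time $f(k)|I|^{o(2^k)}$ for tree decompositions, or in time $f(k)|I|^{2^{o(k)}}$ for path decompositions.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $k$, use the tree version with $m=k-c_0$, or the path version with $m=\lfloor(k-c_0)/8\rfloor$. By Lemma~\ref{lem:width} the width is at most $k$. In the tree version, $D_m=\Omega(2^k/(k\log^2k))$. In the path version, $D_m=\Omega((3/2)^m/m)$, and $\frac18\log\frac32>\frac1{14}$. So we can choose $c$ and $k_0$ such that $D_m\ge D(k)$ for all $k\ge k_0$. We also take $k_0$ so large that $2^m$ exceeds the constant bag sizes in (a) and (b) below.

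\smallskip\noindent
(a) Take $U=1$ and the addition system
\[
\xi+\eta=\zeta,\qquad\xi+\theta=\eta,\qquad\theta=0,\qquad\zeta=1
\]
with a single bag. It has no integer solution, so $\chi(G,p)>W+D_m$ by Lemma~\ref{lem:backward}. Now double $U$ and both constants. This doubles $N$, the numbers in all constraints, and all quotas. Hence it leaves $G$ unchanged and doubles $p$ and $W$. The new system has a solution with $\xi=\eta=1$, so $\chi(G,2p)\le2W$ by Lemma~\ref{lem:forward}. Giving each slot of such a schedule weight $1/2$ shows that $\chi_f(G,p)\le W$.

\smallskip\noindent
(b) Let positive integers $s_1,\ldots,s_r$ and a positive target $s$ form an instance of \textsc{Subset Sum}. We use the usual encoding by partial sums (cf.~\cite{JK}):
\[
\sigma_0=0,\qquad\sigma_r=s,\qquad\beta_i+\beta_i'=1,\qquad\sigma_{i-1}+s_i\beta_i=\sigma_i\quad(1\le i\le r).
\]
These short equations have a path decomposition of width $3$. They are solvable exactly for yes-instances, and in a solution no side exceeds $s$. Apply Lemma~\ref{lem:short}, and then our construction with $U=s$. By Lemmas~\ref{lem:forward} and~\ref{lem:backward}, yes-instances give $\chi(G,p)\le W$ and no-instances give $\chi(G,p)>W+D(k)$.

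\smallskip\noindent
(c) Take an instance of \textsc{Precoloring Extension} with graph $H$, colors $0,\ldots,q-1$, and a decomposition of width $\omega\ge1$. We may assume $2\le q\le|V(H)|$, as the other cases are trivial. For each vertex $v$, write $\gamma_v+\gamma_v'=q-1$. If $v$ is precolored, also equate $\gamma_v$ with its color. For each edge $uv$, oriented arbitrarily, write
\[
\delta_{uv}+\delta_{uv}'=q-2,\qquad\gamma_u+\delta_{uv}+1=\gamma_v+q\beta_{uv}.
\]
In any solution, $\gamma_v-\gamma_u\equiv\delta_{uv}+1\not\equiv0\pmod q$, so $\gamma$ is a proper extension of the precoloring. Conversely, a proper extension $\gamma$ gives a solution with $\delta_{uv}+1=(\gamma_v-\gamma_u)\bmod q$ and $\beta_{uv}\in\{0,1\}$, in which no side exceeds $2q$.

Replace each vertex $v$ by $\gamma_v$ in the decomposition of $H$, and expand the nodes to include the other unknowns. Lemma~\ref{lem:short} then gives an addition system with bags of size $\omega+O(1)$. Choose the least $k\ge k_0$ for which $2^m$ is at least this size, and apply our construction with $U=2q$. This is a parameterized logspace reduction, and it is correct by Lemmas~\ref{lem:forward} and~\ref{lem:backward}. Note that $2^k=O(\omega)$ in the tree version and $2^k=O(\omega^8)$ in the path version.

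\smallskip\noindent
(d) We recall a reduction that is essentially due to Fellows et al.~\cite{Fellows}. To look for a clique of size $\omega$ in a $q$-vertex graph, use its vertices as colors. Let $H$ have $\omega$ pairwise adjacent \emph{main} vertices. For every two main vertices and every two distinct non-adjacent colors, add a vertex adjacent to both main vertices, and give it $q-2$ pendant neighbors precolored with the other colors. This vertex can be colored unless the two main vertices receive exactly these two colors. Hence the precoloring extends if and only if the clique exists. The graph $H$ has size $q^{O(1)}$. It has a path decomposition of width at most $\omega+1$, whose bags hold the main vertices, one added vertex, and one of its pendant neighbors.

Part (c) turns this into a unary instance of size $f'(\omega)q^{O(1)}$ for a computable $f'$. By the bounds on $2^k$ given there, either running time in (d) would decide the clique problem in time $f''(\omega)q^{o(\omega)}$ for a computable $f''$. This contradicts ETH.\qed
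\end{proof}

A reduction to the gap problem is also a reduction to the exact decision problem. Together with the membership part of Theorem~\ref{thm:dp}, this answers the question of~\cite{BHL}.

\begin{corollary}\label{cor:complete}
With unary processing times, \prob{} is XALP-complete parameterized by the width of a given tree decomposition, and XNLP-complete parameterized by the width of a given path decomposition.
\end{corollary}

\section{Discussion}

For conflict graphs of treewidth $k$, the largest possible value of $\chi-\chi_f$ lies between $\Omega(2^k/(k\log^2k))$ and $2^{k+2}$. If $\mathrm{P}\ne\mathrm{NP}$, the same bounds hold for the best additive error achievable in polynomial time, for fixed large $k$ and binary processing times. Under ETH, the exponent $O(2^k)$ of the exact algorithm is optimal up to a constant factor. So is the exponent of $1/\varepsilon$ in Corollary~\ref{cor:fptas}, since the choice $\varepsilon=1/(W+1)$ decides whether $\chi(G,p)\le W$.

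Two quantitative questions remain. One is to close the factor $O(k\log^2k)$ for treewidth. The other concerns pathwidth, where the largest gap is $2^{\Theta(k)}$ but we do not know the base. A path decomposition of our evaluation gadget retains all earlier messages of the prover, whereas a tree decomposition can discard them. It is therefore conceivable that the base for pathwidth is smaller than~$2$.

Finally, our rounding treats all slots as interchangeable and does not control how many jobs use a slot. We leave open whether an additive error depending only on the treewidth is achievable with release times, with due dates, or with a limited number of machines.

\end{document}
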